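# The optimal relaxation time of Metropolis chains for Gaussian distributions on Riemannian symmetric spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Said, Mostajeran and Heuveline showed that isotropic Metropolis–Hastings chains, for example with Gaussian proposals, are geometrically ergodic for Gaussian posteriors on symmetric spaces of non-positive curvature. This article determines how far that result can be made quantitative. For a Gaussian distribution with bounded dispersion parameter $\sigma$, on any irreducible symmetric space of non-compact type (with shortest root of length one), it finds the exact order of the Poincaré constant and of the best relaxation time over all symmetric invariant proposals. The constants do not depend on the space. The best relaxation time has order $d\,e^{2d\sigma^2}$ on $d$-dimensional hyperbolic space, but only $N^2(1+N\sigma^2)^3$ on $N\times N$ positive-definite matrices of determinant one and on the Siegel domain. In hyperbolic space, an exponential lower bound also holds for posteriors whose observation is close enough to the prior barycentre. The empirical barycentre of a stationary chain then needs exponentially many steps to approach the posterior barycentre.

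**keywords :** Gaussian distribution ; Symmetric space ; Metropolis–Hastings algorithm ; Spectral gap ; Poincaré inequality

## 1 Introduction

The convergence of the random-walk Metropolis algorithm raises two questions: whether it is geometric, and how its rate depends on dimension. In Euclidean space, Jarner and Hansen gave general conditions for geometric convergence [3]. Andrieu, Lee, Power and Wang showed that, for well-conditioned log-concave targets on $\mathbb R^d$, optimally scaled Gaussian proposals give a relaxation time of order $d$ [4].

On symmetric spaces of non-positive curvature, the first question was answered in Proposition 3.3 of [1], proved in [2]. This result supports the method by which [1] computes the barycentre of a Gaussian posterior. It gives no estimate of the rate.

Upper bounds on mixing times of geodesic Metropolis walks have since been obtained by conductance methods [5], and negative curvature is known to slow down geodesically convex optimisation [6]. For Gaussian distributions, the Bakry–Émery criterion [7] bounds the Poincaré constant, but only while $\sigma^{-2}$ outweighs the negative Ricci curvature. For fixed $\sigma$, this excludes all high-dimensional irreducible spaces. Beyond that threshold, I know of no earlier determination of the order of the Poincaré constant, or of the optimal relaxation time, across these spaces.

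The present article determines both, for bounded $\sigma$. The cost turns out to be polynomial in the rank of the space and exponential in its root multiplicities. Section 2 states this result, and Section 3 treats Bayesian inference. Appendix A recalls the required background, and Appendix B proves the results of Section 2.

Two borrowed ideas are central. The covering inequality (15) is an $L^2$ form of the correlation inequalities of Carlen, Lieb and Loss, as developed in [8]. The use of angles between subgroups, in Lemma B.3, follows Kassabov [9] and Fannes, Nachtergaele and Werner [10].

## 2 Gaussian distributions and relaxation times

Paragraph 2.1 defines the quantities of interest. Paragraph 2.2 gives their exact order, in Proposition 2.1, and applies it to the three families of examples in [1]. Paragraph 2.3 states two comparisons which reduce this proposition to geometry.

### 2.1 Invariant Metropolis chains

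Throughout, $M=G/K$ is an irreducible symmetric space of non-compact type, of dimension $d$ and rank $r$. Here, $G$ is the identity component of the isometry group, and $K$ is the stabiliser of a point $o$. The Gaussian distribution $P(o,\sigma)$ has density proportional to $\exp[-d^2(x,o)/2\sigma^2]$.

Call a proposal density *invariant* if $q(x,y)=q(y,x)=q(g\cdot x,g\cdot y)$ for all $g\in G$. This includes all the isotropic proposals $q(d(x,y))$ of [1], whatever their scale or tails. The Metropolis chain with target density $\pi$ has Dirichlet form

$$\mathcal D_q(f)=\frac12\iint |f(x)-f(y)|^2\min\{\pi(x),\pi(y)\}\,q(x,y)\,\mathrm{vol}(dx)\,\mathrm{vol}(dy)$$

Its relaxation time, and the Poincaré constant of $\pi$, are

$$T_q=\sup_f\frac{\mathrm{Var}_\pi f}{\mathcal D_q(f)}\qquad C_P=\sup_f\frac{\mathrm{Var}_\pi f}{\mathcal E(f)}\quad\text{where }\ \mathcal E(f)=\int|\mathrm{grad}f|^2\,d\pi$$

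Vector-valued $f$ may be used in both, by summing over coordinates. Let $T_*$ be the infimum of $T_q$ over invariant proposals.

**Remark :** suppose that the chain started at $x$ is within $C(x)\gamma^n$ of $\pi$ in total variation after $n$ steps, as in (50) of [1]. Then $1-\gamma\le 1/T_q$. Indeed, a bounded centred function, supported on a set where $C(x)$ is bounded, has autocovariances $O(\gamma^n)$. Its spectral measure therefore lies in $[-\gamma,\gamma]$, and such functions are dense among centred functions in $L^2(\pi)$. ■

### 2.2 The exact order

Scale the metric so that the shortest root has length one. With $m_\lambda$ the multiplicity of the root $\lambda$, set

$$m=\max_{\lambda\text{ simple}}(m_\lambda+2m_{2\lambda})|\lambda|^2$$

$$L=1+r\sigma^2\qquad R=\frac{e^{2m\sigma^2}}{1+m\sigma^2}\qquad \kappa=1+(r+m)\sigma^2$$

Fix any $\sigma_0>0$. The symbols $\lesssim$ and $\asymp$, and the positive constants $c,C$, involve dependence on $\sigma_0$ only.

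**Proposition 2.1.** *For every irreducible $M$ of non-compact type, and $\pi=P(o,\sigma)$ with $0<\sigma\le\sigma_0$,*

$$C_P\asymp\sigma^2L(L+R)\qquad\text{and}\qquad T_*\asymp d\,\kappa\,L(L+R)\tag{1}$$

*The order of $T_*$ is attained by the Gaussian proposal $P(x,\varepsilon)$ with $\varepsilon^2=c\,\sigma^2/(d\kappa)$.*

**Example 1 :** hyperbolic space of curvature $-1$ has $r=1$ and $m=d-1$. Therefore,

$$C_P\asymp\frac{\sigma^2e^{2d\sigma^2}}{1+d\sigma^2}\qquad T_*\asymp d\,e^{2d\sigma^2}$$

Some invariant proposal has polynomial relaxation time if and only if $\sigma^2=O(\log d/d)$.

**Example 2 :** for $N\times N$ real, complex or quaternion positive-definite matrices of determinant one, $r=N-1$ and $m$ is bounded. With $t=N\sigma^2$, the parameter of the random matrix limits in [1],

$$C_P\asymp\sigma^2(1+t)^2\qquad T_*\asymp N^2(1+t)^3$$

For fixed $\sigma$, the optimal relaxation time has order $N^5$.

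**Example 3 :** the Siegel domain $\mathrm D_N$ has $r=N$ and bounded $m$, so the orders are those of Example 2.

**Remark :** the lower bounds concern Metropolis chains with invariant proposals. They do not apply to samplers which use the position of $o$, for instance through polar coordinates. ■

### 2.3 Two comparisons

The first comparison holds for all invariant proposals at once. Below, $dg$ is the Haar measure of $G$ which projects onto $\mathrm{vol}$.

**Proposition 2.2.** *Let $\pi\propto e^{-V}$, with $V$ smooth and strongly convex. Let $F\in L^2(\pi)$ be locally Lipschitz outside at most one point. For any invariant $q$,*

$$\mathcal D_q(F)\le2\sup_{u\in T_oM,\ |u|=1}\int_G\frac{|dF(g\cdot u)|^2}{\mathrm{Hess}V(g\cdot u,g\cdot u)}\,\pi(g\cdot o)\,dg$$

For the second, let $h=\sum m_\lambda\lambda$, the sum being over positive roots.

**Proposition 2.3.** *Let $\pi=P(o,\sigma)$, and let $q$ be the proposal $P(x,\varepsilon)$, where $\varepsilon^2(d/\sigma^2+|h|^2)\le 640^{-2}$. Then $T_q\le C(1+C_P/\varepsilon^2)$, with $C$ an absolute constant.*

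## 3 Consequences for Bayesian inference

This section concerns the computation of the posterior barycentre $\hat x_{\rm MMS}$, carried out in [1] by taking the empirical barycentre $\bar x_N$ of $N$ successive states of a Metropolis chain. Paragraph 3.1 gives lower bounds on the relaxation time and on the error of this method, with no restriction on the size of the variances. Paragraph 3.2 proves them.

### 3.1 The cost of computing the MMS

Let $M$ be hyperbolic space of curvature $-1$ and dimension $d\ge3$. With prior $P(z,\tau)$, and an observation $y$ from $P(x,\sigma)$, the posterior is $\pi\propto e^{-V}$, where

$$V(x)=\frac{d^2(x,y)}{2\sigma^2}+\frac{d^2(x,z)}{2\tau^2}$$

Put $s^2=\sigma^2\tau^2/(\sigma^2+\tau^2)$, $D=d(y,z)$ and $\Lambda=\exp[2(d-2)s^2-2D]$.

**Proposition 3.1.** *Assume $\Lambda\ge4$. Every invariant proposal has $T_q\ge\Lambda/(16s^2)$. Moreover, if the chain starts from $\pi$, then*

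$$\mathbb E\,d(\bar x_N,\hat x_{\rm MMS})\ \ge\ (d-2)s^2-2D-\tfrac12\log\left(CN(1+s^2)\right)$$

*where $C$ is an absolute constant.*

**Example :** the second table of [1] uses $\sigma^2=1$ and $\tau^2=1/2$, in dimensions up to $10$. With the same variances, $D\le1$ and $d=100$, every isotropic proposal has $T_q>10^{26}$.

### 3.2 Proof of Proposition 3.1

Let $\theta_w(x)$ be the unit vector at $w$ pointing towards $x$. For $w$ on the segment $[z,y]$, rotational symmetry makes $\mathbb E_\pi\theta_w$ tangent to the segment. Reflection in the hyperplane through $z$, orthogonal to the segment, shows that $\mathbb E_\pi\theta_z$ points towards $y$. Likewise, $\mathbb E_\pi\theta_y$ points towards $z$. Hence $\mathbb E_\pi\theta_o=0$ at some $o\in[z,y]$ (if $y=z$, take $o=z$).

In polar coordinates $(\varrho,\theta)$ at $o$, one has $\partial_\varrho V\le(\varrho+D)/s^2$. Also,

$$\mathbb E[\sinh^{-2}\varrho\mid\theta]=1/\mathbb E'[\sinh^2\varrho]$$

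where $\mathbb E'$ refers to the density proportional to $e^{-V}\sinh^{d-3}\varrho$ on $(0,\infty)$. The ratio of this density to the normal density with mean $(d-3)s^2-D$ and variance $s^2$ is non-decreasing on $\mathbb R$. Stochastic domination gives $\mathbb E'e^{2\varrho}\ge\Lambda$, so $\mathbb E'\sinh^2\varrho\ge(\Lambda-2)/4$. Therefore,

$$\mathbb E\sinh^{-2}\varrho\le8/\Lambda\tag{2}$$

Now, $\mathrm{Var}_\pi\theta=1$, $|d\theta(u)|\le|u|/\sinh\varrho$, and $\mathrm{Hess}V\ge s^{-2}$. Proposition 2.2 gives $\mathcal D_q(\theta)\le16s^2/\Lambda$, which proves the first claim.

The second uses the forward–backward martingale decomposition (see [11]). Let $(\varrho_k,\theta_k)$ be the coordinates of the state $x_k$, and $H(x_k)=\mathbb E[\theta_{k+1}-\theta_k\mid x_k]$. By reversibility,

$$\xi_k=\theta_{k+1}-\theta_k-H(x_k)\qquad\xi'_k=\theta_k-\theta_{k+1}-H(x_{k+1})$$

are forward and backward martingale differences. Each of $\xi_k,\xi_k',H(x_k)$ has second moment at most $2\mathcal D_q(\theta)$, and

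$$2(\theta_j-\theta_1)=\sum_{k<j}(\xi_k-\xi'_k)+H(x_1)-H(x_j)$$

Doob's inequality yields $\mathbb E\max_{j\le N}|\theta_j-\theta_1|^2\le CNs^2/\Lambda$.

In the Klein model, $x_k$ is the point $\tanh(\varrho_k)\theta_k$, and Euclidean half-spaces are geodesically convex. A barycentre lies in every closed convex set containing the samples. Thus,

$$1-\tanh d(o,\bar x_N)\le\max_{k\le N}\left[1-\tanh(\varrho_k)\langle\theta_k,\theta_1\rangle\right]\le\sum_{k\le N}(1-\tanh\varrho_k)+\tfrac12\max_{k\le N}|\theta_k-\theta_1|^2$$

Since $e^{-2\varrho}\le1-\tanh\varrho\le\sinh^{-2}\varrho$, it follows from (2) that $\mathbb E\,e^{-2d(o,\bar x_N)}\le CN(1+s^2)/\Lambda$. Finally, $\hat x_{\rm MMS}\in[z,y]$ by Proposition 3.2 of [1], so it is within distance $D$ of $o$. Jensen's inequality completes the proof. ■

## A Riemannian symmetric spaces

The structure theory and classification used here may be found in [12].

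### A.1 Polar coordinates

Let $\mathfrak g=\mathfrak k+\mathfrak p$ be the Cartan decomposition, and $\mathfrak a\subset\mathfrak p$ a maximal Abelian subspace, with centraliser $K_{\mathfrak a}$ in $K$. Denote the positive roots by $\Delta_+\subset\mathfrak a$, the root spaces by $\mathfrak k_\lambda$ and $\mathfrak p_\lambda$, and the positive chamber by $C_+$. The scalar product on $\mathfrak k$ is minus the invariant form which extends the metric of $\mathfrak p$.

Under $P(o,\sigma)$, one has $x=k\exp(a)\cdot o$, where $k$ is uniform on $S=K/K_{\mathfrak a}$, and $a\in C_+$ is independent of $k$, with law

$$\nu(da)\propto e^{-|a|^2/2\sigma^2}\prod_{\lambda\in\Delta_+}\sinh^{m_\lambda}\lambda(a)\,da$$

If $\nabla_\lambda$ collects the right derivatives in $k$ along an orthonormal basis of $\mathfrak k_\lambda$, then

$$|\mathrm{grad}f|^2=|\nabla_af|^2+\sum_{\lambda\in\Delta_+}\frac{|\nabla_\lambda f|^2}{\sinh^2\lambda(a)}\tag{3}$$

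The Hessian of $d^2(\cdot,o)/2$ at $\exp(a)\cdot o$, transported to $\mathfrak p$, is a quadratic form $B_a$. It has eigenvalue $1$ on $\mathfrak a$, and $\lambda(a)\coth\lambda(a)$ on $\mathfrak p_\lambda$. In particular,

$$\max\{d,\langle h,a\rangle\}\le\mathrm{tr}B_a\le d+\langle h,a\rangle\tag{4}$$

The Ricci curvature in a unit direction $u\in\mathfrak a$ is $-\sum m_\lambda\lambda(u)^2\ge-|h|^2$.

### A.2 Classical spaces

With finitely many exceptions, the roots have the following description. In type A, $\mathfrak a$ is the sum-zero hyperplane of $\mathbb R^n$, with $n=r+1$. The positive roots are $e_i-e_j$ for $i<j$, with multiplicity $\beta\in\{1,2,4\}$. Otherwise, $\mathfrak a=\mathbb R^n$ with $n=r$. The positive roots are then $e_i\pm e_j$, $e_i$ and $2e_i$, with multiplicities $\beta\in\{1,2,4\}$, $m_1\ge0$ and $0\le m_2\le3$. Type D is the case $m_1=m_2=0$.

Put $\mu=m_1+2m_2$, with $m_1=m_2=0$ in type A. If $m_1>0$, this description agrees with the scaling of Paragraph 2.2, and $|m-\mu|\le8$. If $m_1=0$, the two scalings differ by a bounded factor, and both $m$ and $\mu$ are bounded. In proving (1), one may therefore use this description and replace $m$ by $\mu$.

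Call $M$ *small* if it is one of the exceptions, or if $n<8$ and $m_1=0$. There are finitely many small spaces, and for these (1) reads $C_P\asymp\sigma^2$ and $T_*\asymp1$. For the others, $h_i=\beta(n+1-2i)$ in type A, and $h_i=\mu+2\beta(n-i)$ otherwise. Hence,

$$d\asymp n(n+\mu)\qquad|h|^2\asymp n(n+\mu)^2\qquad d+\sigma^2|h|^2\asymp d\kappa\tag{5}$$

The last relation also holds for small spaces.

If $M$ is classical and $n\ge8$, the commutator subgroup $K'$ of $K$ is covered by a product of one or two groups $SO(j)$, $SU(j)$ or $Sp(j)$, with $j\ge n$. It acts irreducibly on the real vector space $\mathfrak p$. This is a space of matrices, on which the action is $u\mapsto k_1uk_2^\dagger$ or $u\mapsto kuk^{\rm t}$.

### A.3 Three standard inequalities

**Bakry–Émery [7].** On a complete manifold with $\mathrm{Ric}\ge-k$, let $V$ be $\alpha$-strongly convex, possibly infinite outside a convex set, with $\alpha>k$. Under the law proportional to $e^{-V}$,

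$$\mathrm{Var}\,\varphi\le\frac{\mathbb E|\nabla\varphi|^2}{\alpha-k}\qquad\mathbb E\,e^{\varphi-\mathbb E\varphi}\le\exp\frac{\mathrm{Lip}(\varphi)^2}{2(\alpha-k)}\tag{6}$$

Since $\log\sinh$ is concave, this applies to $\nu$, with $k=0$ and $\alpha=\sigma^{-2}$.

**Brascamp–Lieb [13].** Under a law proportional to $e^{-V}$ on $\mathbb R$, with $V''>0$, one has $\mathrm{Var}\,\varphi\le\mathbb E[|\varphi'|^2/V'']$.

**Concentration on compact groups [14, Chapter 5].** On a product of one or two groups $SO(j)$, $SU(j)$ or $Sp(j)$, with $j\ge n\ge8$ and the Hilbert–Schmidt metric, Haar measure satisfies

$$\mathbb P(|\varphi-\mathbb E\varphi|\ge t)\le2\exp(-cnt^2/\mathrm{Lip}(\varphi)^2)\tag{7}$$

## B Proofs for Section 2

Paragraph B.1 proves the two comparisons. Paragraphs B.2 and B.3 study the radial and angular coordinates. These yield the upper bound on $C_P$ in B.4, and the lower bound on $T_*$ in B.5.

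### B.1 The two comparisons

**Proof of Proposition 2.2 :** by invariance, $q(x,y)\mathrm{vol}(dx)\mathrm{vol}(dy)$ is a mixture, over unit vectors $u$ and lengths $\ell$, of the images of $dg$ under $g\mapsto(g\cdot o,\,g\exp(\ell u)\cdot o)$. Fix $u$ and $\ell$. Since $G$ is unimodular, $dg$ disintegrates into Lebesgue measures on the cosets $g\exp(\mathbb Ru)$.

Let $p(t)$, $f(t)$ and $V(t)$ be the values of $\pi$, $F$ and $V$ along the geodesic $g\exp(tu)\cdot o$. Almost every such geodesic misses the exceptional point. If $\bar f$ is the $p$-weighted mean of $f$, then

$$\frac12\int|f(t+\ell)-f(t)|^2\min\{p(t),p(t+\ell)\}\,dt\le2\int|f-\bar f|^2p\,dt\le2\int\frac{|f'|^2}{V''}\,p\,dt$$

by the Brascamp–Lieb inequality. Integrate over the cosets, and then over $(u,\ell)$. ■

**Proof of Proposition 2.3 :** put $\delta=1/640$ and $\varrho=d(o,\cdot)$. Fix $x$, and draw $y$ from $P(x,\varepsilon)$. By (6), this law has Poincaré constant at most $2\varepsilon^2$.

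For a unit vector $w\in T_xM$, the variable $\xi=\langle w,\mathrm{Exp}_x^{-1}y\rangle$ is symmetric, and $1$-Lipschitz in $y$. Thus $\mathbb E\xi^2\le2\varepsilon^2$ and $\mathbb E\xi^4\le20\varepsilon^4$. As $x$ moves along the geodesic with velocity $w$, one has $(\log q)'=\xi/\varepsilon^2$ and $(\log q)''\le-\varepsilon^{-2}$. Differentiating $\int q=1$ twice gives $\mathbb E\xi^2\ge\varepsilon^2$. By the Paley–Zygmund inequality,

$$\mathbb P(\xi\le-\varepsilon/2)\ge1/80$$

Take $w=\mathrm{grad}\,\varrho(x)$, or any unit vector if $x=o$. By convexity, $Z=\varrho(y)^2-\varrho(x)^2-2\varrho(x)\xi$ is non-negative. Writing $f_x=d^2(x,\cdot)/2$, convexity also gives $f_o(y)-f_o(x)\le\langle\mathrm{grad}f_o,\mathrm{grad}f_x\rangle_y$. Integrate by parts, and use (4) together with $\mathbb E\varrho(y)\le\varrho(x)+\varepsilon\sqrt{2d}$. This yields

$$\mathbb EZ\le2\varepsilon^2\left(d+|h|\,\mathbb E\varrho(y)\right)\le2\delta\left(\sigma^2+\varepsilon\varrho(x)\right)$$

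Set $\eta(x)=(\varrho(x)^2+2\sigma^2)^{1/2}$. By Markov's inequality, with probability at least $1/80-4\delta=1/160$,

$$\varrho(y)^2\le\varrho(x)^2-\varepsilon\varrho(x)/2+\sigma^2/2\le(\eta(x)-\varepsilon/4)^2$$

Let $\chi(x,y)=\min\{1,4(\eta(x)-\varrho(y))_+/\varepsilon\}$, and let $p_x(y)$ be the probability density proportional to $q(x,y)\chi(x,y)^2$. Its normalising factor is at least $1/160$. Wherever $\chi>0$, one has $\pi(y)\ge\pi(x)/e$. Therefore,

$$\pi(x)p_x(y)\le160e\,\min\{\pi(x),\pi(y)\}\,q(x,y)\tag{8}$$

Since $\mathbb E\xi^2\le2\varepsilon^2$, and $\chi$ is $4/\varepsilon$-Lipschitz in $x$, the map $x\mapsto\sqrt q\,\chi\in L^2(\mathrm{vol})$ is $5/\varepsilon$-Lipschitz. Hence $x\mapsto\sqrt{p_x}$ is $C/\varepsilon$-Lipschitz. For bounded $f$, set $\tilde f(x)=\int fp_x\,d\mathrm{vol}$. The Cauchy–Schwarz inequality gives

$$|\tilde f(x)-f(x)|^2+\varepsilon^2|\mathrm{grad}\tilde f(x)|^2\le C\int|f(y)-f(x)|^2p_x(y)\,\mathrm{vol}(dy)$$

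Now, (8) implies $\mathrm{Var}f\le2\|f-\tilde f\|^2+2C_P\,\mathcal E(\tilde f)\le C(1+C_P/\varepsilon^2)\mathcal D_q(f)$. ■

### B.2 The radial coordinate

The density of $\nu$ vanishes on the walls of $C_+$. For a smooth vector field $X$, growing at most exponentially along with its derivatives, integration by parts gives

$$\mathbb E\langle a,X\rangle=\sigma^2\,\mathbb E\Big[\mathrm{div}X+\sum_{\lambda\in\Delta_+} m_\lambda\,\lambda(X)\coth\lambda(a)\Big]\tag{9}$$

For a non-empty set $I$ of simple roots, let $\mathfrak a_I$ be its span and $\Delta_I=\Delta_+\cap\mathfrak a_I$. Put $h_I=\sum_{\Delta_I}m_\lambda\lambda$ and $d_I=|I|+\sum_{\Delta_I}m_\lambda$. Write $a=a'+a''$, with $a'\in\mathfrak a_I$ and $a''\perp\mathfrak a_I$. The Weyl group $W_I$ of $\Delta_I$ fixes $a''$ and permutes $\Delta_+\setminus\Delta_I$. Therefore, for fixed $a''$,

$$U(a')=-\sum_{\lambda\in\Delta_+\setminus\Delta_I}m_\lambda\log\sinh\lambda(a'+a'')\tag{10}$$

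is convex and $W_I$-invariant (it is $+\infty$ where undefined). In particular, its minimum is at $a'=0$, and $\langle\nabla U,a'\rangle\ge0$.

If $M$ is not small, define a block size $b$ by $b=1$ for $n<8$, and $b=\max\{2,\lfloor n/(100L)\rfloor\}$ otherwise. Then $b\asymp n/L\asymp\min\{n,\sigma^{-2}\}$ and $2b-1\le n$. Moreover,

$$\text{either }\ b\sigma^2\le1/50,\qquad\text{or }\ b\le2\ \text{ and }\ \sigma^2>1/100\tag{11}$$

**Lemma B.1.** *The following hold, with $M$ assumed not small in (iii)–(v).*

*(i) $(\mathbb E|a'|^2)^{1/2}\le\sigma^2|h_I|+d_I/|h_I|$.*

*(ii) $\mathbb E\langle h,a\rangle\ge\sigma^2|h|^2$ and $\mathbb E|a|^2\gtrsim\sigma^2d\kappa$.*

*(iii) $r+\sum m_\lambda\,\mathbb E\,(\lambda(a)/\sinh\lambda(a))^2\lesssim d/L$.*

*(iv) If $m_1>0$, then $\mathbb E\sum_ie^{-2a_i}\lesssim b\,e^{-2\mu\sigma^2}$.*

*(v) If $m_1>0$, then $\mathbb E\sinh^2a_i\lesssim e^{2\mu\sigma^2}$ for $i>n-b$.*

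**Proof :** (i) Take $X=a'$ in (9). The roots outside $\Delta_I$ contribute $-\langle\nabla U,a'\rangle\le0$. So $z=(\mathbb E|a'|^2)^{1/2}$ satisfies $z^2\le\sigma^2d_I+\sigma^2|h_I|z$, which implies the claim.

(ii) The first claim follows from $X=h$, since $\lambda(h)>0$ for $\lambda\in\Delta_+$. The choice $X=a$ gives $\mathbb E|a|^2=\sigma^2\,\mathbb E\,\mathrm{tr}B_a$. Now use (4) and (5).

(iii) With $X=a-\sigma^2h$, (9) reads

$$\sum m_\lambda\,\mathbb E\left[(\sigma^2\lambda(h)-\lambda(a))(\coth\lambda(a)-1)\right]=r-\sigma^{-2}\,\mathbb E|X|^2\le r$$

For $x,y>0$, one has

$$(x/\sinh x)^2-(y-x)(\coth x-1)\le(2x^2+2x-y)(\coth x-1)\le Ce^{-\sqrt{y/2}}$$

Indeed, the middle term is always at most $Ce^{-x}$, and is positive only if $x>\sqrt{y/2}-1/2$. The left-hand side of (iii) is therefore at most $2r+C\sum m_\lambda e^{-\sigma\sqrt{\lambda(h)/2}}$.

Now, $\lambda(h)\ge j-i$ for $\lambda=e_i\pm e_j$, and $\lambda(h)\ge n-i$ for $\lambda=e_i$ or $2e_i$. Since $\sum_{k=0}^{n-1}e^{-\sigma\sqrt{k/2}}\lesssim n/L$, the total is $\lesssim(n+\mu)n/L\asymp d/L$.

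(iv) Put $y_i=a_i-\mu\sigma^2$ and $\Psi(t)=\mathbb E\sum e^{-ty_i}$. Take $X_i=e^{-ty_i}$ in (9), and use $\coth\ge1$ for all roots other than $e_i-e_j$. With $z_{ij}=a_i-a_j$,

$$\mathbb E\sum_i(y_i+t\sigma^2)X_i\ \ge\ \beta\sigma^2\,\mathbb E\sum_{i<j}(X_i+X_j)\Big(1-\frac{\tanh(tz_{ij}/2)}{\tanh z_{ij}}\Big)\tag{12}$$

For $0\le t\le2$, the right-hand side is non-negative, so $\Psi'\le t\sigma^2\Psi$. Thus $\Psi(2)\lesssim\min\{n,\Psi(1)\}$.

For $t=1$, the summand on the right of (12) equals $2/(e^{y_i}+e^{y_j})$. Adding the diagonal terms and $\Psi(1)$ to both sides,

$$\Psi(1)+\sigma^2\,\mathbb E\sum_{i,j}\frac1{e^{y_i}+e^{y_j}}\le\mathbb E\sum_i(y_i+C)e^{-y_i}$$

For each integer $k$, let $N_k$ be the number of $y_i$ in $[k,k+1)$. Then

$$\Psi(1)\le\sum_{k\ge-C-1}e^{-k}\,\mathbb E\left[(k+1+C)N_k-\sigma^2N_k^2/6\right]\lesssim\sigma^{-2}$$

on maximising each bracket over $N_k$. Hence $\Psi(2)\lesssim b$.

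(v) Apply (i) to the span of the last $k=2b-1$ coordinates. Here, $\sqrt k(\mu+k)\lesssim|h_I|\le\sqrt k(\mu+8k)$ and $d_I\lesssim k(\mu+k)$. Since $k\sigma^2\lesssim1$, it follows that $\mathbb E\sum_{i>n-k}y_i\le Ck$.

By (iv), the negative parts of the $y_i$ have expected sum $\lesssim b$. So $\mathbb E\sum_{i>n-k}(y_i)_+\lesssim b$. Among these $k$ coordinates, $b$ are at least $y_{n-b+1}$, whence $\mathbb Ey_{n-b+1}\le C$. Since $a_i\le a_{n-b+1}$ for $i>n-b$, the claim follows from (6). ■

### B.3 The angular coordinate

For a subspace $\mathfrak b\subset\mathfrak a$, let $K_{[\mathfrak b]}$ be the centraliser of $\mathfrak b^\perp$ in $K$. The quotient $K_{[\mathfrak b]}/K_{\mathfrak a}$ is connected, with tangent space the sum of the $\mathfrak k_\lambda$ for $\lambda\in\Delta_+\cap\mathfrak b$. Let $P_{\mathfrak b}$ be the orthogonal projector of $L^2(S)$ which averages on the right over $K_{[\mathfrak b]}$, and let $Q_{\mathfrak b}=1-P_{\mathfrak b}$.

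Fix a smooth, compactly supported $f$ on $M$, and put $g(k)=\int f(k\exp(a)\cdot o)\,\nu(da)$. By (6),

$$\mathrm{Var}_\pi f\le\sigma^2\mathcal E(f)+\|Q_{\mathfrak a}g\|^2\tag{13}$$

Let $\mathcal E_\lambda(f)$ be the contribution of $\lambda$ to $\mathcal E(f)$, through (3). Let $\mathcal E_I(f)$ be the contribution of $\nabla_{a'}f$ and of all the roots in $\Delta_I$. By the Cauchy–Schwarz inequality,

$$\|\nabla_\lambda g\|^2\le\mathbb E[\sinh^2\lambda(a)]\ \mathcal E_\lambda(f)\tag{14}$$

**Lemma B.2.** *One has $\|Q_{\mathfrak a_I}g\|^2\lesssim\sigma^2\mathcal E_I(f)$ under either of the following conditions.*

*(a) $\sigma^2\sum_{\Delta_I}m_\lambda\lambda(u)^2\le1/2$ for all unit $u\in\mathfrak a_I$.*

*(b) $d_I$ is bounded by an absolute constant.*

**Proof :** (a) Condition on $a''$ and on the coset $kK_{[\mathfrak a_I]}$. By Jensen's inequality, $\|Q_{\mathfrak a_I}g\|^2$ is at most the expected conditional variance of $f$. The conditional law lives on a totally geodesic symmetric subspace, with positive roots $\Delta_I$. Its density there is proportional to $\exp[-|a'|^2/2\sigma^2-U(a')]$, with $U$ as in (10).

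The function $U$ is geodesically convex on this subspace. Indeed, for a smooth convex $W_I$-invariant function, the additional Hessian eigenvalues are $\lambda(\nabla U)\coth\lambda(a')\ge0$. The function (10) is an increasing limit of such functions. Under (a), (6) therefore gives a conditional Poincaré constant at most $2\sigma^2$, as required.

(b) If (a) fails, then $\sigma\gtrsim1$. There are finitely many possibilities for $K_{[\mathfrak a_I]}/K_{\mathfrak a}$, so $\|Q_{\mathfrak a_I}g\|^2\lesssim\sum_{\Delta_I}\|\nabla_\lambda g\|^2$. Lemma B.1(i) and (6) give $\mathbb E\sinh^2\lambda(a)\lesssim1$ for $\lambda\in\Delta_I$. Conclude by (14). ■

Two tools will be used to combine these local estimates. The first is a covering inequality. Suppose that subspaces $\mathfrak b_j\subset\mathfrak b$ carry weights $c_j\ge0$, and that every root in $\mathfrak b$ lies in subspaces of total weight at least one. Then

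$$Q_{\mathfrak b}\le\sum_jc_jQ_{\mathfrak b_j}\tag{15}$$

To see this, let $\Omega_{\mathfrak b}=\sum_{\lambda\in\Delta_+\cap\mathfrak b}\nabla_\lambda^*\nabla_\lambda$. This is the Casimir operator of $K_{[\mathfrak b]}$, so it commutes with each $\Omega_{\mathfrak b_j}$ and $Q_{\mathfrak b_j}$. Its kernel is the range of $P_{\mathfrak b}$. On an eigenspace with eigenvalue $\omega>0$, one has $\Omega_{\mathfrak b_j}=Q_{\mathfrak b_j}\Omega_{\mathfrak b_j}Q_{\mathfrak b_j}\le\omega Q_{\mathfrak b_j}$, while $\sum c_j\Omega_{\mathfrak b_j}\ge\omega$. This proves (15).

The second tool is the unitary action of the Weyl group on $L^2(S)$, by right translation. It satisfies $wQ_{\mathfrak b}w^{-1}=Q_{w\mathfrak b}$. Hence,

$$\|Q_{w\mathfrak b}g\|\le\|Q_{\mathfrak b}g\|+\|g-wg\|,\qquad\|g-wg\|\le2\|Q_{\mathfrak b}g\|\ \text{ if } w\text{ fixes }\mathfrak b^\perp\text{ pointwise}\tag{16}$$

For $J\subset\{1,\ldots,n\}$, write $Q_J$ and $P_J$ for the projectors associated with $\mathrm{span}\{e_i-e_j:i,j\in J\}$. Outside type A, write $\tilde Q_J$ for $Q_{\mathfrak b}$ with $\mathfrak b=\mathrm{span}\{e_i:i\in J\}$.

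**Lemma B.3.** *Let $J=J_1\cup\ldots\cup J_\ell$.*

*(i) If the $J_j$ are disjoint and of equal size, with $\ell\ge2$, then $Q_J\le\sum_{j<\ell}j(\ell-j)\,Q_{J_j\cup J_{j+1}}$.*

*(ii) Outside type A, $\tilde Q_J\le4Q_J+17\sum_j\tilde Q_{J_j}$. In type D, this requires all $|J_j|\ge2$.*

**Proof :** (i) First consider three blocks, and work on the range of $Q_{J_1\cup J_2\cup J_3}$. Let $P_i$ be the averaging projector for the union of the two blocks other than $J_i$. By (15), $P_1+P_2+P_3\le2$.

Let $s_{ij}$ exchange $J_i$ and $J_j$, preserving the order within blocks. Note that $s_{23}P_1=P_1s_{23}=P_1$. Suppose that $\varphi=P_1\varphi$ is a unit eigenvector of $P_1s_{12}P_1$, with eigenvalue $t$. Then $\psi=\varphi+s_{12}\varphi+s_{13}\varphi$ is invariant under all $s_{ij}$, and $P_1\psi=(1+2t)\varphi$. Consequently,

$$\|\psi\|^2=3(1+2t)\qquad\sum_i\|P_i\psi\|^2=3(1+2t)^2$$

Thus $0\le1+2t\le2$, or $|t|\le1/2$. All these operators preserve the finite-dimensional eigenspaces of $\Omega_{\mathfrak a}$, so $\|P_1P_2\|=\|P_1s_{12}P_1\|\le1/2$.

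Now put $\Pi_j=Q_{J_j\cup J_{j+1}}$. By the bound just obtained, the non-zero spectrum of $\Pi_j+\Pi_{j+1}$ is at least $1/2$. Equivalently,

$$\Pi_j\Pi_{j+1}+\Pi_{j+1}\Pi_j\ge-\tfrac12(\Pi_j+\Pi_{j+1})$$

Non-adjacent $\Pi_j$ commute, since the corresponding root spaces do. Their products are therefore non-negative. With $w_j=j(\ell-j)$ and $H=\sum w_j\Pi_j$, it follows that

$$H^2\ge\sum_jw_j\Big(w_j-\frac{w_{j-1}+w_{j+1}}2\Big)\Pi_j=H$$

The groups associated with the sets $J_j\cup J_{j+1}$ generate the one associated with $J$. So the kernel of $H$ is the range of $P_J$, and $H\ge Q_J$.

(ii) Choose independent uniform sign changes $w_j$, among those in the Weyl group which are supported on $J_j$. Let $w=\prod w_j$. If $i,i'\in J$ share no block, each of $e_i\pm e_{i'}$ lies in the image under $w$ of the sum-zero subspace of $\mathbb R^J$ with probability $1/2$. All other roots in $\mathbb R^J$ are supported on one block. By (15),

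$$\tilde Q_J\le2\,\mathbb E[wQ_Jw^{-1}]+\sum_j\tilde Q_{J_j}$$

The $w_j$ are commuting unitary involutions. Diagonalising them simultaneously gives $\|\varphi-w\varphi\|^2\le\sum\|\varphi-w_j\varphi\|^2$ for every $\varphi\in L^2(S)$. Both parts of (16) now give the claim. ■

### B.4 The upper bound on $C_P$

The aim is to prove

$$C_P\lesssim\sigma^2L(L+R)\tag{17}$$

By (13), it suffices to bound $\|Q_{\mathfrak a}g\|^2$. For small $M$, Lemma B.2(b) does this. Assume $M$ is not small, and write $\mathcal E=\mathcal E(f)$.

*Step 1 : the roots $e_i-e_j$.* This step is empty if $n=1$. Otherwise, let $\ell=\lfloor n/b\rfloor\lesssim L$, and divide the set $J$ of the last $\ell b$ indices into consecutive blocks $J_1,\ldots,J_\ell$ of size $b$.

For two adjacent blocks, the sum in Lemma B.2(a) is at most $8b$. By (11), one of the two conditions of that lemma holds. The spans associated with non-overlapping pairs of blocks are orthogonal, so

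$$\sum_{j<\ell}\|Q_{J_j\cup J_{j+1}}g\|^2\lesssim\sigma^2\mathcal E\tag{18}$$

Lemma B.3(i) gives $\|Q_Jg\|^2\lesssim\sigma^2L^2\mathcal E$. The same holds for the set $J'$ of the first $\ell b$ indices.

The remainder $n-\ell b$ is at most $n/4$. Any set of $n-\ell b$ indices can therefore be moved into $J'$ by a permutation of $J$, and then onto the complement of $J$ by a permutation of $J'$. By (16), the same bound then holds for every set of $\ell b$ indices. Each pair of indices lies in at least half of these sets. By (15),

$$\|Q_{\{1,\ldots,n\}}g\|^2\lesssim\sigma^2L^2\mathcal E\tag{19}$$

In type A, this proves (17).

*Step 2 : the last block.* Outside type A, the set $J_\ell$ of the last $b$ indices satisfies

$$\|\tilde Q_{J_\ell}g\|^2\lesssim\sigma^2R\,\mathcal E\tag{20}$$

First suppose that $m_1=0$ or $\mu\sigma^2\le1/8$. The sum in Lemma B.2(a) is now at most $8b+2\mu$. The first alternative in (11) gives condition (a), and the second gives condition (b). So (20) holds.

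Now suppose that $m_1>0$ and $\mu\sigma^2>1/8$. The quotient $K_{[\mathbb Re_i]}/K_{\mathfrak a}$ is a sphere of dimension $m_1+m_2$. On it, $\nabla_{e_i}^*\nabla_{e_i}$ is the non-negative Laplacian of the unit sphere, minus that of its Hopf fibres, which are great spheres of dimension $m_2$. On harmonics of degree $k$, it is therefore at least

$$k(k+m_1+m_2-1)-k(k+m_2-1)=km_1$$

Since $m_1\ge\mu/7$, (14) and Lemma B.1(v) give

$$\sum_{i\in J_\ell}\|\tilde Q_{\{i\}}g\|^2\le\frac1{m_1}\sum_{i\in J_\ell}\|\nabla_{e_i}g\|^2\lesssim\frac{e^{2\mu\sigma^2}}\mu\,\mathcal E\lesssim\sigma^2R\,\mathcal E$$

Also, $\|Q_{J_\ell}g\|^2\lesssim\sigma^2\mathcal E$ by (18). Lemma B.3(ii), applied to the singletons of $J_\ell$, proves (20).

*Step 3 : all roots.* Each $J_j$ is the image of $J_\ell$ under a product of at most $\ell$ distinct exchanges of adjacent blocks. By (16), (18), (20) and the Cauchy–Schwarz inequality,

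$$\|\tilde Q_{J_j}g\|^2\lesssim\sigma^2(R+L)\,\mathcal E$$

For the additional block $J_0=\{1,\ldots,b\}$, (16), (19) and (20) give $\|\tilde Q_{J_0}g\|^2\lesssim\sigma^2(R+L^2)\mathcal E$. The blocks $J_0,\ldots,J_\ell$ cover all indices. Lemma B.3(ii) and (19) now yield $\|Q_{\mathfrak a}g\|^2\lesssim\sigma^2L(L+R)\mathcal E$. This proves (17). ■

### B.5 The lower bound on $T_*$

Consider test functions $F(k\exp(a)\cdot o)=\mathrm{Ad}(k)\phi(a)$, where $\phi:\mathfrak a\to\mathfrak a$ is Weyl-equivariant. These have mean zero, since $K$ fixes no non-zero vector of $\mathfrak p$. The quadratic form $A_a(v)=|dF(\exp(a)\cdot v)|^2$ is block-diagonal. It equals $|d\phi(v)|^2$ on $\mathfrak a$, and has eigenvalue $(\lambda(\phi(a))/\sinh\lambda(a))^2$ on $\mathfrak p_\lambda$.

For a unit vector $u\in\mathfrak p$, let $v=\mathrm{Ad}(k)u$, with $k$ uniform on $K$ and independent of $a$. Write $A=A_a(v)$ and $B=B_a(v)$. Proposition 2.2 gives

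$$T_*\ge\frac{\mathbb E|\phi(a)|^2}{2\sigma^2\sup_u\mathbb E[A/B]}\tag{21}$$

**Lemma B.4.** *If $M$ is not small, then, uniformly in $u$,*

$$\mathbb E[A/B]\lesssim\frac{\mathbb E\,\mathrm{tr}A_a}{d\kappa}+e^{-c\sqrt n}\,\big(\mathbb E[(A/B)^2]\big)^{1/2}$$

**Proof :** by irreducibility, $\mathbb E[A\mid a]=\mathrm{tr}A_a/d$. It is therefore enough to prove $\mathbb P(B\le c\kappa)\lesssim e^{-c\sqrt n}$. This is immediate if $n$ is bounded. It is also immediate if $(n+\mu)\sigma^2\le1$, since $B\ge1$.

Otherwise, (6) and Lemma B.1(i)–(ii) show that, outside an event of probability $2e^{-cn}$,

$$\langle h,a\rangle\ge\sigma^2|h|^2/2\qquad|a|\lesssim\sqrt n\,\kappa$$

For such $a$, (4) and (5) give $\mathrm{tr}B_a/d\gtrsim\kappa$. The largest eigenvalue of $B_a$ is at most $1+2|a|\lesssim\sqrt n\,\kappa$.

Absorb the central part of $k$ into $u$, so that $k$ is uniform on $K'$. The function $\sqrt B$ of $k$ has Lipschitz constant $\lesssim n^{1/4}\kappa^{1/2}$, and mean square $\mathrm{tr}B_a/d$. By (7), its variance is $\lesssim\kappa/\sqrt n$, so its mean is $\gtrsim\sqrt\kappa$ for large $n$. A second application of (7) gives the claim. ■

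*First test function.* Take $\phi(a)=a$, so that $F=\mathrm{Exp}_o^{-1}$ and $A\le1\le B$. Lemmas B.4 and B.1(iii) give

$$\mathbb E[A/B]\lesssim(L\kappa)^{-1}+e^{-c\sqrt n}\lesssim L^{-2}$$

because $L\le\kappa$ and $L\lesssim n$. For small $M$, the final bound follows from $A\le B$ alone. By (21) and Lemma B.1(ii),

$$T_*\gtrsim d\kappa L^2\tag{22}$$

*Second test function.* If $\mu\sigma^2$ is bounded, or $M$ is small, then $R\lesssim1$ and (22) suffices. Assume that $\mu\sigma^2$ exceeds a large constant, so that $m_1>0$. Take $\phi(a)=(\tanh a_1,\ldots,\tanh a_n)$.

With $c_i=\cosh^{-2}a_i$, the eigenvalues of $A_a$ are $c_i$ on $\mathfrak p_{e_i}$, $c_ic_j$ on $\mathfrak p_{e_i\pm e_j}$, and $c_i^2$ on $\mathfrak p_{2e_i}$ and $\mathbb Re_i$. All are at most one. Since $F$ is continuous, and the singular set of polar coordinates has codimension at least two, $F$ is Lipschitz.

Let $Y=\sum e^{-2a_i}$. The function $\log Y$ is $2$-Lipschitz, so (6) and Lemma B.1(iv) give

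$$(\mathbb EY^4)^{1/4}\lesssim\mathbb EY\lesssim b\,e^{-2\mu\sigma^2}$$

Since $b\lesssim\sigma^{-2}\le\mu$, it follows that

$$\mathbb E|\phi(a)|^2\ge n-4\,\mathbb EY\ge n/2\qquad\mathbb E\,\mathrm{tr}A_a\lesssim\mathbb E[\mu Y+Y^2]\lesssim\mu b\,e^{-2\mu\sigma^2}$$

Comparing the eigenvalues of $A_a$ and $B_a$, and separating the cases $a_n\ge\mu\sigma^2/2$ and $a_n<\mu\sigma^2/2$,

$$\frac AB\lesssim\frac{e^{-2a_n}}{1+a_n}\lesssim\frac Y{\mu\sigma^2}+e^{\mu\sigma^2}Y^2$$

Lemma B.4 now yields

$$\mathbb E[A/B]\lesssim e^{-2\mu\sigma^2}\Big(\frac{\mu b}{d\kappa}+\frac{n^2e^{-c\sqrt n}}{\mu\sigma^2}\Big)\lesssim\frac{\mu b\,e^{-2\mu\sigma^2}}{d\kappa}$$

where the last step uses $d\kappa\lesssim n^3\mu^2\sigma^2$. Since $n/b\asymp L$, (21) gives

$$T_*\gtrsim d\kappa\,L\,\frac{e^{2\mu\sigma^2}}{\mu\sigma^2}\asymp d\kappa LR\tag{23}$$

**Proof of Proposition 2.1 :** the test function $\mathrm{Exp}_o^{-1}$ shows that $C_P\ge\mathbb E|a|^2/d\gtrsim\sigma^2$. By (5), Proposition 2.3 applies to the Gaussian proposal $q$ with $\varepsilon^2=c\sigma^2/(d\kappa)$, for small enough $c$. Combining it with (17), (22) and (23),

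$$d\kappa L(L+R)\ \lesssim\ T_*\ \le\ T_q\ \lesssim\ \frac{d\kappa}{\sigma^2}\,C_P\ \lesssim\ d\kappa L(L+R)$$

All of these quantities therefore have the same order. ■
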